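# On the limit laws of inverse probability weighting when the first stage is a convex learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse probability weighting (IPW) is a two-stage method: a propensity score is estimated and then used to weight the outcomes. Standard errors commonly ignore the first stage. This practice is known to be conservative for maximum likelihood and for some undersmoothed nonparametric fits, where the IPW estimator is asymptotically linear. With a penalized or constrained first stage, the estimator need not even be asymptotically normal.

We determine its possible limit laws for logistic learners with an arbitrary convex penalty, in any dimension and without a model for the outcome. Suppose that the fit is uniformly consistent and that the sum of its squared leverages tends to zero. Centered at the estimand of the average fit, the limit laws are then exactly the mean-zero 1-Lipschitz images of the normal law obtained with known propensity scores. The usual 95% interval covers this estimand with asymptotic probability at least 94.998%. In a 1:1 randomized trial with a symmetric penalty, this estimand is the sample average treatment effect and coverage is at least nominal. The leverage condition is sharp, and replacing convex penalization by covariate selection can drive coverage arbitrarily close to zero. The main tool is an asymptotic Gaussian isoperimetric inequality for contractions of independent binary variables.

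## 1 Introduction

Seya and Taguri (2026) asked when the first stage of a two-stage estimator can be ignored in inference. For prognostic covariate adjustment, they showed that it has no first-order effect, provided that the score converges in $L_2$. The reason is that the estimand does not depend on the score. Chernozhukov et al. (2026) obtained a related design-based result for predictions that stabilize at a deterministic limit.

Seya and Taguri also pointed out that IPW lacks this invariance. Its first stage has a first-order effect, and in parametric models the effect is favorable. Estimating a correctly specified propensity score by maximum likelihood reduces the asymptotic variance (Pierce, 1982; Rosenbaum, 1987; Robins et al., 1992; Henmi and Eguchi, 2004). Treating the weights as known is therefore conservative, both in observational studies (Lunceford and Davidian, 2004) and in randomized controlled trials (RCTs; Shen et al., 2014).

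The closest extensions concern particular learners. Hirano et al. (2003) studied series estimators, and Ertefaie et al. (2023) studied the undersmoothed highly adaptive lasso. Both proved efficiency under conditions on the outcome regression. Su et al. (2023) analyzed logistic maximum likelihood with a growing number of covariates and found a barrier at dimension $\sqrt n$.

These arguments rest on a normal approximation, which is unavailable for general penalized fits. The lasso has a nonnormal limit at a zero coefficient (Knight and Fu, 2000), and in a simple RCT every slope of the propensity model is zero. The IPW estimator inherits this nonnormality at first order. Comparing variances then no longer justifies a Wald interval.

We show that the favorable effect of the first stage survives in a stronger form. A convex first stage can only bring the quantiles of the limit law closer together (Theorem 1). No Donsker condition, sample splitting, convergence rate or smoothness of the penalty is assumed. The condition on complexity involves only how much each subject's treatment affects that subject's own fitted score.

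The starting point is classical. Convex penalized least squares is a contraction of the data, which gives concentration under Gaussian noise (Bellec and Tsybakov, 2017). For binary treatments the corresponding Gaussian comparison is false in general (Theorem 3). Proposition 1 shows that small leverage restores it with the exact Gaussian constant. Its proof uses the standard noise operator on product spaces (O'Donnell, 2014) and the induction of Bobkov (1997).

Section 2 defines the estimator and the class of first stages. Section 3 gives the limit laws and examines the conditions. Section 4 treats variance estimation, and Section 5 concludes. All proofs are in the Appendix.

## 2 Two-stage estimation and IPW

### 2.1 The IPW estimator

We condition throughout on the covariates $W_i$ and the potential outcomes $Y_i^0,Y_i^1$ of $n$ subjects. The treatments are independent, $A_i\sim\mathrm{Bernoulli}(\pi_i)$, and we observe $Y_i=Y_i^{A_i}$. This covers simple randomization and unconfounded observational studies. All quantities may depend on $n$. The sample average treatment effect (ATE) is $\tau=\bar Y^1-\bar Y^0$.

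A *first stage* is a map from $a\in\{0,1\}^n$ to fitted log odds $\eta(a)\in\mathbb R^n$. It may depend arbitrarily on the covariates and on independent historical data, on which we also condition. With $\hat e_i=\mathrm{expit}\,\eta_i(A)$, the second stage is
$$
\hat\tau=\hat\mu_1-\hat\mu_0,\qquad
\hat\mu_1=\frac{\sum_iA_iY_i/\hat e_i}{\sum_iA_i/\hat e_i},\qquad
\hat\mu_0=\frac{\sum_i(1-A_i)Y_i/(1-\hat e_i)}{\sum_i(1-A_i)/(1-\hat e_i)}.
$$
A bounded historical prognostic score may first be subtracted from the outcomes, since this does not change $\tau$.

Write $\sigma_i^2=\pi_i(1-\pi_i)$ and $y_i^a=Y_i^a-\bar Y^a$. With known propensity scores, $\sqrt n(\hat\tau-\tau)$ is asymptotically normal with variance
$$
V_{\mathrm{fix}}=\frac{\|k\|^2}{n},\qquad k_i=\sigma_i\Big(\frac{y_i^1}{\pi_i}+\frac{y_i^0}{1-\pi_i}\Big).
$$

To separate the uncertainty of the first stage from its bias, let $e_i^*=\mathrm{expit}\,\mathbb E[\eta_i(A)]$ be the average fit. Its estimand is
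$$
\tau^*=\mu_1^*-\mu_0^*,\qquad
\mu_1^*=\frac{\sum_i\pi_iY_i^1/e_i^*}{\sum_i\pi_i/e_i^*},\qquad
\mu_0^*=\frac{\sum_i(1-\pi_i)Y_i^0/(1-e_i^*)}{\sum_i(1-\pi_i)/(1-e_i^*)}.
$$
The number $\tau^*$ is nonrandom and equals $\tau$ when $e^*=\pi$.

### 2.2 Convex first stages and leverage

Define the *leverage* of subject $i$ and the overall leverage $\Lambda$ by
$$
\ell_i=\sigma_i^2\big\{\eta_i(A)|_{A_i=1}-\eta_i(A)|_{A_i=0}\big\},\qquad
\Lambda^2=\mathbb E\sum_{i=1}^n\ell_i^2 .
$$
For logistic maximum likelihood, $\ell_i$ is approximately the usual hat value. We use the following conditions, in which $c_0>0$ is fixed.

- **(A1)** $\pi_i,\hat e_i\in[c_0,1-c_0]$, $|Y_i^a|\le 1/c_0$ and $V_{\mathrm{fix}}\ge c_0$.
- **(A2)** For all $a,a'\in\{0,1\}^n$,
$$\sum_i\sigma_i^2\{\eta_i(a)-\eta_i(a')\}^2\le2\langle\eta(a)-\eta(a'),a-a'\rangle .$$
- **(A3)** $\Lambda\to0$.
- **(A4)** $n^{-1}\sum_i(\hat e_i-\pi_i)^2\to0$ in probability.

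A *convex first stage* minimizes
$$
\sum_i\{\log(1+e^{\eta_i})-a_i\eta_i\}+\Omega(\eta), \tag{1}
$$
where $\Omega:\mathbb R^n\to(-\infty,\infty]$ is closed, convex and chosen without using $A$. Infinite values encode models and constraints. Examples include the lasso, group lasso, elastic net, kernel methods, total variation penalties and convex shape constraints.

The *restricted fit* minimizes (1) subject to $\hat e_i(1-\hat e_i)\ge\sigma_i^2/2$ for all $i$. This is a box constraint on $\eta$, and we assume that $\Omega$ is finite somewhere in the box. The restricted and unrestricted fits agree whenever the latter satisfies $\max_i|\hat e_i-\pi_i|\le c_0/4$. Thus our results apply to any uniformly consistent unrestricted fit, with $\Lambda$ and $e^*$ taken from its restricted version. In a 1:1 RCT it is enough to constrain the scores to $[0.15,0.85]$.

**Lemma 1.** *The restricted fit satisfies (A2). With $\Sigma=\mathrm{diag}(\sigma_i^2)$, the following also hold.*

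*(i) Suppose that $\eta=W\beta$ and the penalty is $\beta^\top R\beta/2$ plus any closed convex function of $\beta$. Let $R\succeq0$ and let $M=W^\top\Sigma W+R$ be invertible. Put $H_{ii}=\sigma_i^2W_i^\top M^{-1}W_i$. Then $\ell_i\le2H_{ii}$, so $\Lambda^2\le4\sum_iH_{ii}^2$.*

*(ii) Suppose that $\eta=W\beta$ with $|W_{ij}|\le1$, and that the fit uses at most $d$ columns with probability $1-o(1/n)$. Suppose that all principal submatrices of $W^\top\Sigma W/n$ of size at most $2d$ have eigenvalues at least $\lambda>0$. If $\pi_i\in[c_0,1-c_0]$, then $\Lambda^2\le d^2/(n\lambda^2)+o(1)$.*

When the hat values are of equal order, (A3) therefore holds if the effective dimension is $o(\sqrt n)$. The number of candidate covariates is unrestricted.

## 3 Asymptotic distributions

### 3.1 The possible limit laws

Let $Z\sim N(0,1)$, with distribution function $\Phi$, upper tail $\bar\Phi$ and density $\varphi$. Define
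$$
\mathcal Q=\{q:\mathbb R\to\mathbb R\ :\ q\text{ is nondecreasing and 1-Lipschitz, and }\mathbb E[q(Z)]=0\}.
$$
Our main result is proved in Appendices A.3 and A.4.

**Theorem 1.** *Under (A1)–(A4), the sequence*
$$
\sqrt n\,(\hat\tau-\tau^*)/\sqrt{V_{\mathrm{fix}}}
$$
*is tight, and each of its subsequential limits is the law of $q(Z)$ for some $q\in\mathcal Q$. Conversely, every $q\in\mathcal Q$ arises from a convex first stage satisfying (A1)–(A4), in a 1:1 RCT with one binary covariate and no treatment effect.*

The classical result is the case $q(t)=ct$ with $0\le c\le1$. A lasso with one covariate can give $q(t)=\max\{-c,\min(t,c)\}$, whose law has two atoms. In every case the limiting variance is at most one. Moreover, the distance between any two quantiles is at most its value under known propensity scores.

### 3.2 Randomized controlled trials

Call a first stage *symmetric* if exchanging the arm labels reverses the log odds, that is, $\eta(\mathbf 1-a)=-\eta(a)$. When $\pi_i=1/2$, the restricted fit is symmetric whenever $\Omega(-\eta)=\Omega(\eta)$. The next theorem shows that no bias then remains. Its proof is in Appendix A.5.

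**Theorem 2.** *Let $\pi_i=1/2$, let the first stage be symmetric, and assume (A1)–(A3). Then (A4) holds, $\tau^*=\tau$, and for every $z>0$ and either sign,*
$$
\limsup_n\mathbb P\Big[\pm\sqrt n(\hat\tau-\tau)\ge z\sqrt{V_{\mathrm{fix}}}\Big]\le\bar\Phi(z).
$$
*In Lemma 1(i) with an even penalty, if $\max_iH_{ii}\sum_jH_{jj}\to0$, the tail bound also holds for the unrestricted fit.*

Here $V_{\mathrm{fix}}$ is the asymptotic variance of the difference in means. Hence weighting is asymptotically at least as concentrated around the ATE as the unadjusted estimator, at every threshold and for all outcomes satisfying (A1). With $p=o(\sqrt n)$ covariates and hat values $O(p/n)$, this holds for every even convex penalty and every prespecified tuning sequence.

Two simple modifications cover other trials.

- If $\pi_i=1/2$ but the penalty is not even, use $\{\eta(a)-\eta(\mathbf 1-a)\}/2$. This is symmetric, preserves (A2) and does not increase $\Lambda$.
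- For any known $\pi_i$, use $\eta_i-\mathbb E[\eta_i]+\mathrm{logit}\,\pi_i$, where the expectation is over the known randomization. This preserves (A2) and (A3), ensures (A4) by inequality (4) below, and gives $\tau^*=\tau$.

### 3.3 The roles of leverage and convexity

Neither (A3) nor convexity can be dropped. The constructions are given in Appendix A.6.

**Theorem 3.** *Fix $z>0$. There are sequences of 1:1 RCTs with no treatment effect and symmetric first stages, satisfying (A1) and (A4), with the following properties.*

*(i) For any $\gamma\in(0,z/2)$, the first stage can be convex, with $\Lambda\le6\gamma$ and $\max_i|\hat e_i-1/2|=O(n^{-1/2})$, while*
$$
\liminf_n\mathbb P\Big[\sqrt n|\hat\tau-\tau|>z\sqrt{V_{\mathrm{fix}}}\Big]\ge2\bar\Phi(z-\gamma)>2\bar\Phi(z).
$$

*(ii) The first stage can be a logistic regression on the most imbalanced of a fixed number of covariates, with $\Lambda\to0$, while the same limit inferior is arbitrarily close to one.*

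By Theorems 2 and 3(i), a bound $\Lambda\le\Lambda_n$ guarantees the Gaussian tail comparison for all symmetric convex first stages if and only if $\Lambda_n\to0$. Even uniform convergence at the parametric rate cannot replace this condition. Part (ii) shows that choosing covariates by their observed imbalance does not share the guarantee of the lasso.

## 4 Variance estimation

### 4.1 Two variance estimators

The estimator that treats the weights as known is
$$
\hat V_{\mathrm{fix}}=\frac1n\sum_i\hat\psi_i^2,\qquad
\hat\psi_i=\frac{A_i(Y_i-\hat\mu_1)}{\hat e_i}-\frac{(1-A_i)(Y_i-\hat\mu_0)}{1-\hat e_i}.
$$
Part of the gain from the first stage can be recovered by
$$
\hat V_{\mathrm{est}}=\frac1n\sum_i\{\hat\psi_i-(A_i-\hat e_i)\hat g_i\}^2,
$$
where $\hat g$ estimates a lightly penalized function of the covariates. For this estimator we need one more condition.

- **(A5)** The first stage is the restricted fit for an even, positively homogeneous $\Omega$, and it equals the unrestricted fit with probability tending to one. There is a nonrandom $g$ with $\|g\|_\infty=O(1)$, $\Omega(g)=o(\sqrt n)$, $\|\hat g-g\|^2=o_p(n)$ and $\sum_i(k_i-\sigma_ig_i)^2\ge c_0n$.

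### 4.2 Coverage of Wald intervals

Let $0<\alpha\le1/2$ and $z=\Phi^{-1}(1-\alpha/2)$. Let $t_z\in(0,z)$ solve $t\Phi(t)+\varphi(t)=z$. The following is proved in Appendix A.7.

**Theorem 4.** *Under (A1)–(A4),*
$$
\limsup_n\mathbb P\Big[|\hat\tau-\tau^*|>z\sqrt{\hat V_{\mathrm{fix}}/n}\Big]\le\bar\Phi(t_z)+\bar\Phi(2z-t_z),
$$
*and this bound cannot be lowered. Under the assumptions of Theorem 2, $\tau^*=\tau$ and the bound improves to $\alpha$. If (A5) also holds, both upper bounds remain valid with $\hat V_{\mathrm{est}}$.*

For $\alpha=0.05$, we have $t_z\approx1.9503$ and the general bound is below $0.05002$. Using $1.97$ in place of $1.96$ makes each one-sided asymptotic error at most $0.025$.

## 5 Conclusion

For prognostic adjustment, first-stage uncertainty can be ignored because it vanishes at first order. For IPW with a convex first stage of small leverage, it can be ignored because it contracts the limit law. In a 1:1 RCT with a symmetric penalty, this justifies the usual interval for the ATE even when the estimator is not asymptotically normal.

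The results have three main limitations. First, in an observational study the interval concerns $\tau^*$. Its guarantee transfers to $\tau$ when $\tau^*-\tau=o(n^{-1/2})$, so regularization bias must be controlled separately. Second, we assume bounded outcomes and independent assignments, and our target is the sample ATE. Third, tuning by cross-validation on the observed treatments need not preserve (A2) and is not covered.

## A Appendix: Proofs

### A.1 Notation

Unless stated otherwise, $C$ denotes a constant depending only on $c_0$. Put
$$
X_i=\frac{A_i-\pi_i}{\sigma_i},\qquad\theta_i=\sigma_i(\eta_i-\mathrm{logit}\,\pi_i),\qquad\tilde\theta=\theta-\mathbb E\theta .
$$
We regard functions of $A$ as functions of $X$. Each such function can be written $G=\mathbb E_iG+X_iD_iG$, where $\mathbb E_i$ averages over $A_i$ and
$$D_iG=\sigma_i(G|_{A_i=1}-G|_{A_i=0}).$$
Neither $\mathbb E_iG$ nor $D_iG$ depends on $A_i$. The products $X^J=\prod_{i\in J}X_i$ form an orthonormal basis, so $\mathbb V[G]\le\sum_i\mathbb E(D_iG)^2$.

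In this notation $\ell_i=D_i\theta_i$, and (A2) reads
$$
\|\theta(x)-\theta(x')\|^2\le2\langle\theta(x)-\theta(x'),x-x'\rangle. \tag{2}
$$
Equivalently, $x\mapsto x-\theta(x)$ is 1-Lipschitz, a property preserved by averaging and by adding constants. Applying (2) to points that differ in one coordinate gives
$$
\|D_i\theta\|^2\le2\ell_i,\qquad 0\le\ell_i\le2. \tag{3}
$$
It follows that
$$
\mathbb E\|\tilde\theta\|^2\le\sum_i\mathbb E\|D_i\theta\|^2\le2\sqrt n\,\Lambda. \tag{4}
$$

### A.2 Proof of Lemma 1

Let $\Delta$ denote the difference between the fits at $a$ and $a'$. Adding their two first-order variational inequalities cancels the penalty and gives $\langle\Delta\hat e,\Delta\eta\rangle\le\langle\Delta a,\Delta\eta\rangle$. On the box, the derivative of expit in coordinate $i$ is at least $\sigma_i^2/2$. This proves (A2).

For (i), change $a_i$ from 0 to 1 and keep the quadratic term with the smooth part of the objective. The same argument gives
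$$\tfrac12\Delta\beta^\top M\Delta\beta\le W_i^\top\Delta\beta .$$
By Cauchy–Schwarz, $(W_i^\top\Delta\beta)^2\le(W_i^\top M^{-1}W_i)\,\Delta\beta^\top M\Delta\beta$. Hence $\ell_i=\sigma_i^2W_i^\top\Delta\beta\le2H_{ii}$.

For (ii), suppose that both fits use at most $d$ columns. The same calculation on the union of these columns gives $\ell_i\le2\sigma_i^2\cdot2d/(n\lambda)\le d/(n\lambda)$. Changing one treatment changes the probability of an assignment by a factor of at most $1/c_0$. The exceptional event therefore has probability $o(1/n)$, uniformly in $i$, and on it $\ell_i\le2$. ∎

### A.3 Preparation for the proof of Theorem 1

Let $I=\varphi\circ\Phi^{-1}$. We first adapt Bobkov's inequality to unequal probabilities.

**Lemma 2.** *Let $\pi_i\in[c_0,1-c_0]$ and $0<\zeta<1/2$. There is $K=K(\zeta,c_0)$ such that, with $r(t)=|t|+Kt^2$, every $G:\{0,1\}^n\to[\zeta,1-\zeta]$ satisfies*
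$$
I(\mathbb EG)\le\mathbb E\Big\{I(G)^2+\sum_ir(D_iG)^2\Big\}^{1/2}.
$$

*Proof.* Constants in this proof may depend on $\zeta$, but not on $K$. For $n=1$, write $G=u+tX$ and $r=r(t)$. Since $II''=-1$,
$$
\mathbb EI(G)\ge I(u)-\frac{t^2}{2I(u)}-C|t|^3,\qquad
\sqrt{I(G)^2+r^2}-I(G)\ge\frac{r^2}{2I(u)+C|t|+r}.
$$
Because $|t|\le\min(1,r)$, it suffices to have $r^2\ge t^2+C't^2r$ for a suitable $C'$. This holds with $K=C'$, since $r^2-t^2=Kt^2(r+|t|)$.

For general $n$, condition on $A_n$. Apply Jensen's inequality to the Euclidean norm, then the induction hypothesis, then Jensen's inequality to the convex function $r$. The right-hand side of the claim is at least
$$
\mathbb E\big\{I(\mathbb E[G\mid A_n])^2+r(\mathbb ED_nG)^2\big\}^{1/2}.
$$
The case $n=1$ completes the proof. ∎

**Proposition 1.** *Let $\pi_i\in[c_0,1-c_0]$ and let $\theta$ satisfy (2). For a unit vector $h$, put $T=\langle h,X-\theta\rangle$.*

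*(i) $\mathbb V[T]\le C(1+\Lambda)$.*

*(ii) If $\Lambda+\|h\|_\infty\to0$, every subsequential limit of $T-\mathbb ET$ is the law of $q(Z)$ for some $q\in\mathcal Q$.*

*Proof.* We may assume $\mathbb E\theta=0$. For $m$ in the convex hull of the support of $X$, let $\mathbb E_m$ and $\mathbb V_m$ refer to the product law on that support with mean $m$. If $T=\sum_Jt_JX^J$, then
$$f(m):=\mathbb E_mT=\sum_Jt_Jm^J .$$

*Step 1: $f$ is nearly 1-Lipschitz.* Let $m'=m+\delta$. Couple the two product laws monotonically, independently across coordinates, and call the resulting vectors $U$ and $U'$. Put $\Delta U=U'-U$ and $\Delta\theta=\theta(U')-\theta(U)$. Then $\mathbb E|\Delta U_i|=|\delta_i|$. Jensen's inequality and (2) give
$$
|f(m')-f(m)|^2\le\|\delta-\mathbb E\Delta\theta\|^2
\le\|\delta\|^2+2\sum_i\mathrm{Cov}(\Delta\theta_i,\Delta U_i).
$$
Now use $\theta_i=\mathbb E_i\theta_i+X_i\ell_i$ and independence across coordinates:
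$$
\mathrm{Cov}(\theta_i(U),\Delta U_i)=\mathbb E_m[\ell_i]\,\mathrm{Cov}(U_i,\Delta U_i).
$$
The last covariance is at most $C|\delta_i|$ in absolute value. The same holds for $U'$. Therefore
$$
|f(m+\delta)-f(m)|^2\le\|\delta\|^2+C\|\delta\|\big(\mathbb E_m\|\ell\|+\mathbb E_{m+\delta}\|\ell\|\big). \tag{5}
$$

*Step 2: a gradient bound.* Fix $s\in(0,1]$ and put $\rho=\sqrt{1-s}$. Let $m=\rho x$, where $x$ is in the support of $X$, and write $L=(\mathbb E_m\|\ell\|^2)^{1/2}$. Under $\mathbb E_m$, coordinate $i$ has variance
$$s_i=(1-\rho)(1+\rho x_i^2)\ge s/2 .$$
Its mean lies at distance at least $\sqrt{c_0}\,s/2$ from both of its possible values.

Take $0<\kappa\le\sqrt{c_0}/8$ and a vector $v$ with $\|v\|\le1$ and $\|v\|_\infty\le\sqrt s$. Then $\delta=\kappa\sqrt s\,v$ is a feasible shift. The likelihood ratio of the shifted law is
$$
\prod_i\{1+\delta_i(X_i-m_i)/s_i\}.
$$
Put $u=\sum_i\delta_i^2/s_i\le2\kappa^2$. The squared $L_2$ norm of this ratio is at most $e^u$, so $\mathbb E_{m+\delta}\|\ell\|\le2L$. Its terms of degree at least two have mean zero and squared norm at most $e^u-1-u\le u^2$. Hence
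$$
|f(m+\delta)-f(m)-\langle\nabla f(m),\delta\rangle|\le2\kappa^2\sqrt{\mathbb V_m[T]}.
$$
Combining this with (5) and dividing by $\kappa\sqrt s$ yields
$$
\langle\nabla f(m),v\rangle\le1+C\sqrt{\frac{L}{\kappa\sqrt s}}+2\kappa\sqrt{\frac{\mathbb V_m[T]}s}. \tag{6}
$$

It remains to remove the restriction on $\|v\|_\infty$. Suppose that $w=\nabla f(m)\ne0$, and let $B=\{i:|w_i|>\sqrt s\|w\|\}$. Then $|B|\le1/s$. The vector $v=w\mathbf 1_{B^c}/\|w\|$ is allowed in (6), and
$$\|w\|\le\langle w,v\rangle+\|w\mathbf 1_B\| .$$
By (3), $|w_i|\le|h_i|+(2\mathbb E_m\ell_i)^{1/2}$. Also $\sum_{i\in B}\mathbb E_m\ell_i\le L/\sqrt s$. We conclude that
$$
\|\nabla f(m)\|\le1+\min\Big\{1,\frac{\|h\|_\infty}{\sqrt s}\Big\}
+C\sqrt{\frac{L}{\kappa\sqrt s}}+2\kappa\sqrt{\frac{\mathbb V_m[T]}s}. \tag{7}
$$

*Step 3: $T$ is stable under noise.* Now take $m=\rho X$. The mixture of the corresponding product laws is the law of $X$, so $\mathbb EL^2=\Lambda^2$. Define
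$$
\nu(s)=\mathbb E\,\mathbb V_{\rho X}[T]=\sum_J\{1-(1-s)^{|J|}\}t_J^2 .
$$
Differentiation shows that $\nu'(s)=\mathbb E\|\nabla f(\rho X)\|^2$. Square (7) with $\kappa=\sqrt{c_0}/8$ and take expectations:
$$
\nu'(s)\le C+\frac{C\Lambda}{\sqrt s}+\frac{\nu(s)}{4s}.
$$
Thus $\{s^{-1/4}\nu(s)\}'\le Cs^{-1/4}+C\Lambda s^{-3/4}$. Since $\nu$ is a polynomial vanishing at zero, integration gives
$$
\nu(s)\le C(s+\Lambda\sqrt s). \tag{8}
$$
Taking $s=1$ proves (i).

*Step 4: smoothing gives the exact constant.* Put $\varepsilon=\Lambda+\|h\|_\infty\to0$. Take $s=\varepsilon$ and $\kappa=\varepsilon^{1/4}$, and let $F=f(\rho X)$. By (8), $\nu(s)\le Cs$, and
$$
\mathbb E(F-T)^2=\sum_J(1-\rho^{|J|})^2t_J^2\le\nu(s)\to0.
$$
The vector $DF=(D_iF)_i$ equals $\rho\nabla f(\rho X)$. Inequality (7) and the bound $\|DF\|_\infty\le\|h\|_\infty+\sqrt{2L}$ therefore give
$$
\mathbb E(\|DF\|-1)_+^2\to0,\qquad\mathbb E\|DF\|_\infty^2\to0. \tag{9}
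$$

*Step 5: identification of the limit.* Suppose that $T$, and hence $F$, converges in law to $T_\infty$ along a subsequence. Let $\chi:\mathbb R\to[\zeta,1-\zeta]$ have two bounded derivatives. Taylor's theorem gives
$$
\Big\{\sum_ir(D_i\chi(F))^2\Big\}^{1/2}\le|\chi'(F)|\,\|DF\|+C_\chi\|DF\|_\infty\|DF\|.
$$
By Lemma 2 and (9),
$$
I(\mathbb E\chi(T_\infty))\le\mathbb E\sqrt{I(\chi(T_\infty))^2+\chi'(T_\infty)^2}.
$$
For $b>0$, take $\chi(y)=\zeta+(1-2\zeta)\Phi((t-y)/b)$ and let $\zeta\downarrow0$. If $G_b$ is the distribution function of $T_\infty+bZ$, with $Z$ independent, we obtain
$$
I(G_b(t))\le\sqrt{1+b^2}\,G_b'(t).
$$
Hence $G_b^{-1}\circ\Phi$ is nondecreasing and $\sqrt{1+b^2}$-Lipschitz. As $b\downarrow0$, the quantile functions converge almost everywhere to that of $T_\infty$. So $T_\infty$ has the law of $q(Z)$ for a nondecreasing 1-Lipschitz $q$. Part (i) gives uniform integrability, and therefore $\mathbb Eq(Z)=0$. ∎

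### A.4 Proof of Theorem 1

We need two remainder bounds. First, Proposition 1(i) implies, for every nonrandom vector $c$,
$$
\mathbb E\langle c,\tilde\theta\rangle^2\le C\|c\|^2. \tag{10}
$$
Second, if $\|c\|_\infty=O(1)$, then
$$
\sum_ic_iX_i\tilde\theta_i=o_p(\sqrt n). \tag{11}
$$
To prove (11), write $\tilde\theta_i=b_i+X_i\ell_i$ with $b_i=\mathbb E_i\tilde\theta_i$. The sum $\sum_ic_iX_i^2\ell_i$ has $L_1$ norm $O(\sqrt n\Lambda)$. For the other part, (4) gives
$$
\mathbb E\Big(\sum_ic_iX_ib_i\Big)^2
=\sum_ic_i^2\mathbb Eb_i^2+\sum_{i\ne j}c_ic_j\mathbb E[D_jb_i\,D_ib_j]
=O(\sqrt n\Lambda).
$$

Let $u_i=Y_i^1-\mu_1^*$, so that $\sum_i\pi_iu_i/e_i^*=0$. Expanding $1/\hat e_i$ around the average log odds gives
$$
\sum_i\frac{A_iu_i}{\hat e_i}
=\sum_i\frac{\sigma_iu_i}{e_i^*}X_i
-\sum_i\frac{\pi_i(1-e_i^*)u_i}{\sigma_ie_i^*}\tilde\theta_i
-\sum_i\frac{(1-e_i^*)u_i}{e_i^*}X_i\tilde\theta_i
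+O(\|\tilde\theta\|^2). \tag{12}
$$
The last two terms are $o_p(\sqrt n)$ by (11) and (4).

By (A1) and (A4), $\|\mathbb E\theta\|^2\le\mathbb E\|\theta\|^2=o(n)$. Hence $\|e^*-\pi\|^2=o(n)$ and $\mu_1^*-\bar Y^1\to0$. The coefficient vectors in the first two sums of (12) are thus within $o(\sqrt n)$ of $(\sigma_iy_i^1/\pi_i)_i$. By (10) and the orthonormality of the $X_i$, both may be replaced by this vector. Also $n^{-1}\sum_iA_i/\hat e_i\to1$ in probability.

Exchanging the arm labels treats the control mean. Together these give
$$
\sqrt n(\hat\tau-\tau^*)=n^{-1/2}\langle k,X-\tilde\theta\rangle+o_p(1). \tag{13}
$$
The unit vector $h=k/\|k\|$ satisfies $\|h\|_\infty=O(n^{-1/2})$. Proposition 1 proves the first assertion.

For the converse, let $n$ be even and $\pi_i=1/2$. Take $c\in\{-1,1\}^n$ with $\sum_ic_i=0$, and set $Y_i^0=Y_i^1=c_i/2$. We call this the *reference trial*. It has $V_{\mathrm{fix}}=1$, $h=c/\sqrt n$ and $\eta=2\theta$. Up to a constant, the loss in (1) is
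$$\sum_i\log\cosh\theta_i-\langle X,\theta\rangle .$$

Given $q\in\mathcal Q$, the function $p(t)=t-q(t)$ is nondecreasing and 1-Lipschitz. Every such function is a proximal map (Moreau, 1965). That is, for some closed convex $\omega$, the value $p(t)$ minimizes $\beta^2/2-t\beta+\omega(\beta)$.

Fit $\theta=\beta h$ with penalty $\omega(\beta)$, and put $S=\langle h,X\rangle$. Lemma 1 gives (A2) and (A3). With probability tending to one, $p(S)$ satisfies the box constraint. Adding the variational inequalities for $\beta$ and $p(S)$ then gives
$$
\tfrac12|\beta-p(S)|\le\big|p(S)-\sqrt n\tanh\{p(S)/\sqrt n\}\big|=o_p(1).
$$
So (A4) holds, and $T=S-\beta$ converges in law to $q(Z)$. Its variance is bounded, so $\mathbb ET\to0$. Equation (13) finishes the proof. ∎

### A.5 Proof of Theorem 2

Here $X$ is symmetric and $\theta$ is odd. Thus $\mathbb E\theta=0$, $e^*=\pi$ and $\tau^*=\tau$. Condition (A4) follows from (4).

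The leading term of (13) has a symmetric law. Every limiting $q$ is therefore odd, and $|q(t)|\le|t|$. For $z>0$ this gives $\mathbb P[\pm q(Z)\ge z]\le\bar\Phi(z)$. The tail bound follows from the portmanteau theorem.

For the last assertion, compare the fits at $A$ and $\mathbf 1-A$ as in Appendix A.2. This gives $\beta^\top M\beta\le2\langle\theta,X\rangle$. The right-hand side has mean $2\sum_j\mathbb E\ell_j\le4\sum_jH_{jj}$. Since $\theta_i^2\le H_{ii}\,\beta^\top M\beta$, we have $\|\theta\|_\infty=o_p(1)$. With probability tending to one, the restricted fit is interior to the box and so equals the unrestricted fit. ∎

### A.6 Proof of Theorem 3

*Proof of (i).* Use the reference trial, and write $S(x)=\langle h,x\rangle$. For each $x\in\{-1,1\}^n$ with $|S(x)|\ge\gamma$, define
$$
t(x)=\frac{5\gamma}{\sqrt n}\,x-\gamma\,\mathrm{sgn}\{S(x)\}\,h.
$$
Maximize the logistic likelihood over $\theta$ in the convex hull of these points. The hull is symmetric, and all its points satisfy $\|\theta\|_\infty\le6\gamma/\sqrt n$. This proves the bounds on $\Lambda$ and $\hat e$.

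We claim that, for large $n$, $\theta(x)=t(x)$ whenever $|S(x)|\ge\gamma$. It suffices to check that, for every generating point $t(x')$,
$$
\langle x-\tanh t(x),\,t(x')-t(x)\rangle\le0. \tag{14}
$$
Suppose that $x$ and $x'$ differ in $d$ coordinates. The first term in the definition of $t$ contributes at most $-5\gamma d/\sqrt n$ to (14). This settles the case where $S(x)$ and $S(x')$ have the same sign.

If the signs differ, then $d\ge\sqrt n\{|S(x)|+\gamma\}/2$. The second term contributes at most $2\gamma\{|S(x)|+\gamma\}+O(1/n)$. The total is at most $-\gamma^2+O(1/n)$, which proves the claim.

On the event $|S(X)|\ge\gamma$, direct substitution shows that the last two terms in (12) are $O_p(1)$, and likewise for the control arm. On this event,
$$
\sqrt n(\hat\tau-\tau)=S(X)+\gamma\,\mathrm{sgn}\{S(X)\}+o_p(1).
$$
Since $z-\gamma>\gamma$, the central limit theorem gives the result.

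*Proof of (ii).* Fix $p$, and let $n$ be a multiple of $2^{p+1}$. Let $c^{(0)},\dots,c^{(p)}$ be the sign columns of a replicated full factorial design. Use the reference trial with $c=c^{(0)}$.

The candidate covariates are the unit vectors $v_j=(c^{(0)}+c^{(j)})/\sqrt{2n}$, with imbalances $S_j=\langle v_j,X\rangle$. Let $\hat\jmath$ be the first index maximizing $|S_j|$, and take the restricted logistic fit $\theta=\beta v_{\hat\jmath}$. This first stage is symmetric, with $|\beta|\le2|S_{\hat\jmath}|$ and $\beta=S_{\hat\jmath}+o_p(1)$.

If changing $A_i$ leaves $\hat\jmath$ unchanged, Lemma 1 gives $0\le\ell_i\le4/n$. Otherwise the two largest values of $|S_j|$ are within $C/\sqrt n$ of each other, an event whose probability tends to zero. In all cases $\sum_i\ell_i^2\le C(1+\max_jS_j^2)$, which is uniformly integrable. Thus $\Lambda\to0$.

The last two terms in (12) are again $O_p(1)$, so
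$$
\sqrt n(\hat\tau-\tau)=\langle h,X\rangle-S_{\hat\jmath}/\s2^{1/2}+o_p(1),
$$
where the divisor is $\sqrt2$ because $\langle h,v_j\rangle=1/\sqrt2$. Jointly, $\langle h,X\rangle$ and the $S_j$ converge in law to $Z_0$ and $(Z_0+Z_j)/\sqrt2$, for independent standard normal $Z_0,\dots,Z_p$. Since $\max_j|Z_0+Z_j|\to\infty$ in probability as $p\to\infty$, a large fixed $p$ proves the claim. ∎

### A.7 Proof of Theorem 4

By (A1) and (A4), the mean squared difference between $\hat\psi_i$ and $y_i^1-y_i^0+k_iX_i$ tends to zero in probability. The law of large numbers gives
$$
\hat V_{\mathrm{fix}}=V_{\mathrm{fix}}+\frac1n\sum_i(y_i^1-y_i^0)^2+o_p(1). \tag{15}
$$
Together with Theorem 2, this proves the bound $\alpha$ in the symmetric case. In general, it suffices by Theorem 1 to bound $\mathbb P[|q(Z)|\ge z]$ over $q\in\mathcal Q$.

Write $\{q\ge z\}=[t_1,\infty)$ and $\{q\le-z\}=(-\infty,-t_2]$, allowing $t_j=\infty$. The Lipschitz property gives $t_1+t_2\ge2z$. If $t_1$ is finite, then $q(t)\ge z-(t_1-t)_+$ for all $t$. Since $\mathbb Eq(Z)=0$,
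$$
z\le\mathbb E(t_1-Z)_+=t_1\Phi(t_1)+\varphi(t_1).
$$
Hence $t_1\ge t_z$, and similarly $t_2\ge t_z$. In particular, each one-sided error is at most $\bar\Phi(t_z)$. Because $\bar\Phi$ is decreasing and convex on $[0,\infty)$,
$$
\bar\Phi(t_1)+\bar\Phi(t_2)\le\bar\Phi(t_z)+\bar\Phi(2z-t_z).
$$

For sharpness, take $q(t)=\min(t,t')-\mathbb E\min(Z,t')$ with $t'\downarrow t_z$. Then $\mathbb P[|q(Z)|>z]$ tends to the bound. Theorem 1 realizes these laws with no treatment effect, so the extra term in (15) is zero.

Finally, assume (A5), and write $\sigma g=(\sigma_ig_i)_i$. With probability tending to one, $A-\hat e$ is a subgradient of $\Omega$. Evenness and homogeneity then give $|\langle g,A-\hat e\rangle|\le\Omega(g)=o(\sqrt n)$. A Taylor expansion, together with (4) and (10), gives
$$
\langle g,A-\hat e\rangle=\langle g,\pi-e^*\rangle+\langle\sigma g,X-\tilde\theta\rangle+o_p(\sqrt n).
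$$
Thus $n^{-1/2}\langle\sigma g,X-\tilde\theta\rangle$ differs from a nonrandom number by $o_p(1)$. It has mean zero and bounded variance, so it is itself $o_p(1)$.

We may therefore replace $k$ by $k-\sigma g$ in (13). The argument for (15) shows that
$$
\hat V_{\mathrm{est}}=\frac{\|k-\sigma g\|^2}{n}+\frac1n\sum_i(y_i^1-y_i^0)^2+o_p(1).
$$
Applying Proposition 1 with $h=(k-\sigma g)/\|k-\sigma g\|$ and repeating the tail bounds above completes the proof. ∎
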